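\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\pp}[1]{\lfloor #1\rfloor}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy

\title{Blinded Berlekamp-Massey Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial-inverse problem, which includes the key equation of
Reed-Solomon decoding, can be blinded at the cost of a few polynomial
multiplications. Over a finite field $F$ with $|F|\geq 4$, an instance
with degree bound $t$ is mapped to a random instance of $10t+6$
symbols whose distribution depends only on one integer, the slack.
(For a decodable word, the slack is $t$ minus the number of errors.)
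A secret-shared instance can thus be solved with $O(t)$ secure field
operations in $O(1)$ rounds, revealing only the slack. For
$\kappa\geq\log_2(t|F|)$, the slack can be hidden as well, up to
statistical distance $2^{-\kappa}$, with $t\kappa^{O(1)}$ operations in
$\kappa^{O(1)}$ rounds. All costs are expected costs, and no
computational assumption is used. The earlier such protocols with few
rounds that we know of have quadratic or higher cost.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We ask how the following problem of Yu and Loeliger \cite{YL13,YL16}
can be solved without looking at its input.

\begin{trivlist}\item{\bfseries Partial-Inverse Problem:}
The input consists of polynomials $b(x)$ and $m(x)$ over a finite
field $F$ and an integer $d$, where $\deg b<\deg m$ and
$1\leq d\leq\deg m$. Among the nonzero $\Lambda(x)\in F[x]$ for which
\begin{equation}\label{eq:problem}
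r(x)=b(x)\Lambda(x)\bmod m(x)\quad\text{has degree less than }d,
\end{equation}
one of least degree is wanted.\hfill$\Box$
\end{trivlist}

The problem covers inversion modulo $m(x)$, Pad\'e approximation, and
the key equations for Reed-Solomon codes and polynomial remainder
codes. Its solution is unique up to a scalar and has degree at most
$k=\deg m-d$. We call
\begin{equation}\label{eq:slack}
\delta=\min\{\,k-\deg\Lambda,\; d-1-\deg r\,\}
\end{equation}
the \emph{slack} of the instance. It is the amount by which both
degree bounds could be lowered without losing the solution.

A full inverse is easy to compute blindly. One publishes $ub$ for a
random unit $u$, inverts this product in public, and multiplies the
result by $u$ \cite{BB}. Secure inversion therefore costs about as
much as secure multiplication. For partial inverses this mask is of no
use, since it destroys the degree conditions.

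We show that partial inverses can be blinded all the same, provided
that the modulus is randomized too. Let $|F|\geq4$, and let $t\geq 1$
be a public upper bound on $k$. Our results are the following.
\begin{enumerate}
\item A constant number of polynomial multiplications and divisions
turns any instance into a random instance of size $O(t)$ whose
distribution depends only on $\delta$. Except with probability
$3/|F|$, the solution of the new instance yields that of the old one
(Theorem~\ref{thm:blind}).
\item A secret-shared instance can be solved with $O(t)$ secure field
operations in $O(1)$ rounds, in expectation, revealing nothing but
$\delta$ (Theorem~\ref{thm:linear}).
\item The slack can be hidden up to statistical distance
$2^{-\kappa}$, for $\kappa\geq\log_2(t|F|)$, if both bounds are
multiplied by $\kappa^{O(1)}$ (Theorem~\ref{thm:hide}).
\end{enumerate}

No circuit of nearly linear size and polylogarithmic depth is needed
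for this, and we know of none. The Berlekamp-Massey algorithm
\cite{Massey} and its fast versions \cite{BGY} have depth $\Omega(t)$,
while the parallel algorithm of \cite{Pan} does about $t^2$ operations.
The constant-round protocols for linear algebra and for polynomial
gcds in \cite{CD,MF,MW} have quadratic or higher cost. A constant-round
decoder for shared Reed-Solomon words was recently given in
\cite{GLOV}, for threshold decryption of HQC. As far as we know, no
information-theoretic protocol with polylogarithmically many rounds
and cost $t^{2-\varepsilon}$ was available, even for $\delta=0$.
(Under computational assumptions, one can garble a circuit for a
sequential algorithm, as in \cite{KMWF}.)

Several ideas below have precedents. Masking by random linear
combinations is used in \cite{CGH,KS}. Replacing a lattice basis by
random lattice vectors is used, for Euclidean lattices, in
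\cite{HR,DvW}. Placing a real round at a secret time among dummy
rounds is familiar from \cite{GK}. Deterministic changes of the
modulus, which hide nothing, are studied in \cite{YL16,YL18,NST}.

Section~\ref{sec:remarks} collects remarks on the problem and fixes
the model of computation. The algorithms and the main theorems are
stated in Section~\ref{sec:alg} and applied in Section~\ref{sec:dec}.
Their proofs occupy Sections \ref{sec:key} and~\ref{sec:proof}. The
appendix extends the blinding to polynomial lattices of any fixed
rank.

We work with Laurent series in $x^{-1}$ and mostly omit the argument
$x$. The degree of a series $f$ is its largest exponent, with
$\deg0=-\infty$, and $\pp{f}$ is its polynomial part. The degree of a
vector or matrix is the largest degree of an entry.

\section{Remarks}
\label{sec:remarks}

\subsection{General Remarks}

\begin{enumerate}
\item We have $0\leq\delta\leq k$. The slack is zero if $\Lambda$ is a
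full inverse ($d=1$), and also if $\deg\Lambda=k$.

\item Let $s=s_1x^{-1}+\dots+s_{2t}x^{-2t}$ be the expansion of $b/m$,
cut off after the term in $x^{-2t}$. By Lemma~\ref{lem:lattice} below,
the solution and the slack depend only on $s$ and $k$. We speak of the
\emph{instance $(s,k)$} and call $k$ its \emph{level}. Every pair with
$0\leq k\leq t$ occurs: take $m=x^{2t}$, $b=ms$, and $d=2t-k$.

\item The instance $(0,k)$ has solution $1$ and slack $k$. It will
serve as a dummy.

\item We assume $|F|\geq4$, except in the appendix. A field with two
or three elements can be replaced by its quadratic extension. By the
next proposition, this changes neither the monic solution nor the
slack.
\end{enumerate}

\begin{proposition}\label{prop:interval}
Let $\Lambda\neq0$ and $Q$ be coprime polynomials, and put
\begin{equation}\label{eq:alphabeta}
\alpha=\deg\Lambda,\qquad \beta=-1-\deg(\Lambda s-Q).
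\end{equation}
If $\alpha\leq k\leq\min\{\beta,t\}$, then $\Lambda$ solves $(s,k)$,
and the slack is $\min\{k-\alpha,\beta-k\}$. Every solution arises in
this way, with $Q=\pp{\Lambda s}$.
\end{proposition}

The proof is in Section~\ref{sec:key}. For fixed $s$, the levels
$0,\dots,t$ are thus partitioned into \emph{intervals}
$I=\{\alpha,\dots,\min\{\beta,t\}\}$, and all levels in one interval
have the same solution.

\subsection{The Model of Secure Computation}

We use the standard \emph{arithmetic black box} \cite{DN}. The box
stores elements of $F$. Affine combinations of stored elements with
public coefficients are free, as is all computation on public data.
Three instructions have unit cost: multiplying two stored elements,
storing a uniformly random element, and opening a stored element. Any
number of instructions whose operands are available can be executed in
one round. The \emph{transcript} is the list of opened values.

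A fixed number of parties, of which a minority is passively corrupted,
can realize the box with perfect security \cite{BGW}. Their
communication is proportional to the cost, and they learn only the
transcript.

\section{The Algorithms}
\label{sec:alg}

\subsection{Blinding}

All random choices below are uniform and independent, subject to the
stated conditions.

\begin{trivlist}\item{\bfseries Blinding Algorithm:}\\
\textbf{Input:} an instance $(s,k)$ with $0\leq k\leq t$.\\
\textbf{Output:} a solution, or ``retry''.
\begin{enumerate}
\item Draw an invertible $2\times2$ matrix $H$ over $F$.
\item For $i=1,2$, draw polynomials
\begin{align*}
\Lambda_i&=H_{i1}\,x^{t+k+1}+\text{lower terms},\\
h_i&=H_{i2}\,x^{t-k}+\text{lower terms},
\end{align*}
and polynomials $w_i,z_i$ of degree at most $2t$.
\item $Q_i:=\pp{\Lambda_i s}-h_i$ for $i=1,2$.
\item $\mu:=\Lambda_1Q_2-\Lambda_2Q_1$.
\item $a_i:=\Lambda_iw_1+Q_iw_2+\mu z_i$ for $i=1,2$.
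\item Publish $(\mu,a_1,a_2)$. If $\gcd(\mu,a_1,a_2)\neq1$, return
``retry''. Otherwise find, in public, a nonzero pair $y=(y_1,y_2)$ of
least degree with
\begin{equation}\label{eq:blinded}
a_1y_2\equiv a_2y_1 \pmod{\mu}.
\end{equation}
\item Return $(y_2\Lambda_1-y_1\Lambda_2)/\mu$.\hfill$\Box$
\end{enumerate}
\end{trivlist}

We call a triple \emph{regular} if its gcd is $1$. If $a_1$ is
invertible modulo $\mu$, then (\ref{eq:blinded}) is again a
Partial-Inverse Problem, with $b=a_2/a_1$, $m=\mu$, and $d=t+1$. The
new modulus is a general polynomial even when the old one is
$x^{2t}$. Outside Step~6, there are only $O(1)$ multiplications and
divisions of polynomials of degree $O(t)$.

\begin{theorem}[Blinding]\label{thm:blind}
Fix $F$ with $|F|\geq4$ and $t\geq1$. For every instance $(s,k)$ with
$k\leq t$ and slack $\delta$, the following holds.
\begin{enumerate}
\item[(a)] We have $\deg\mu=2t+1$ and $\deg a_i\leq4t+1$. The
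distribution of the published triple depends only on $\delta$.
\item[(b)] The triple is regular with probability at least $1-3/|F|$.
\item[(c)] If it is regular, then $\deg y=t-\delta$, and the output is
a uniformly random solution of $(s,k)$, independent of the triple.
\item[(d)] Conditioned on being regular, the triple is uniform over
all regular triples that have the degrees in (a) and
$\deg y=t-\delta$.
\item[(e)] For fixed $k$ and fixed random choices, the triple is an
affine function of $s$.
\end{enumerate}
\end{theorem}

Part (d) makes the algorithm an exact random self-reduction. In the
language of \cite{IK}, the triple is a perfectly private affine
randomized encoding of $\delta$, with error at most $3/|F|$.

In the next two theorems, $b$ and $m$ are both stored in the box,
$\deg m$ and $d$ are public, $t=\deg m-d\geq1$, and $|F|\geq4$.

\begin{theorem}[Linear Cost]\label{thm:linear}
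There is a program with expected cost $O(t)$ and $O(1)$ expected
rounds that stores a uniformly random solution of the Partial-Inverse
Problem. The transcript is independent of this solution, and its
distribution depends on $b$ and $m$ only through $\delta$.
\end{theorem}

In particular, nothing at all is revealed if the slack is known
beforehand.

\subsection{Hiding the Slack}

To hide $\delta$, we do not go to level $t$ directly. We search for
the interval containing $t$ by solving at random levels, and we mix
these real runs with dummy runs. Each real run biases the published
slacks. It also tells the box what that bias was, and the dummy runs
after it are drawn so as to cancel it.

For $v\in\{0,\dots,t\}$, put
\begin{equation}\label{eq:pi}
\eta=\sum_{j=1}^{t+1}\frac1j,\qquad
\pi(v)=\frac{1}{(v+1)\eta},\qquad p=\frac1{4\eta}.
\end{equation}
For an interval $I$, let $\nu_I$ be the distribution of the slack
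$\min\{k-\alpha,\beta-k\}$ when $k$ is uniform on $I$. By
Lemma~\ref{lem:dominate} below,
\begin{equation}
\pi_I=(\pi-p\,\nu_I)/(1-p)
\end{equation}
is a probability distribution. Let $J=2\kappa+2$ and
$L=\lceil8J/p\rceil$. To \emph{solve} an instance means to repeat the
Blinding Algorithm until it succeeds.

\begin{trivlist}\item{\bfseries Slack-Hiding Algorithm:}\\
\textbf{Input:} $s$. \quad\textbf{Output:} a solution of $(s,t)$.
\begin{enumerate}
\item Secretly mark each of the slots $1,\dots,L$ independently with
probability $p$. The last $J$ marked slots (or all marked slots, if
there are fewer) are \emph{real}.
\item Set $\ell:=0$, $\sigma:=\pi$, and $\Lambda:=1$.
\item Go through the slots in increasing order.
\begin{itemize}
\item In a real slot, draw $k$ uniformly from $\{\ell,\dots,t\}$ and
solve $(s,k)$. Let $\Lambda$ be the result, with $\alpha$, $\beta$,
and $I$ as in Section~\ref{sec:remarks}. Set $\sigma:=\pi_I$. Set
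$\ell:=\beta+1$ if $\beta<t$, and $\ell:=\alpha$ otherwise.
\item In any other slot, draw $k$ from $\sigma$, solve $(0,k)$, and
discard the result.
\end{itemize}
\item Return $\Lambda$.\hfill$\Box$
\end{enumerate}
\end{trivlist}

\begin{theorem}[Hiding the Slack]\label{thm:hide}
For every integer $\kappa\geq\log_2(t|F|)$, there is a program with
expected cost $O(\kappa^3t)+\kappa^{O(1)}$ and $\kappa^{O(1)}$
expected rounds that has the following property. For all $b$ and $m$,
the pair (transcript, stored output) is within statistical distance
$2^{-\kappa}$ of a pair of independent random variables, of which the
first has a distribution not depending on $b$ and $m$ and the second
is a uniformly random solution of the Partial-Inverse Problem.
\end{theorem}

\section{Decoding Reed-Solomon Codes in Secret}
\label{sec:dec}

We treat polynomial remainder codes as in \cite{YL13}. The modulus $m$
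is public and has degree $N$, and the codewords correspond to the
polynomials $C$ with $\deg C<K$. The received word corresponds, by a
public linear map, to $Y=C+E$ with $\deg E<N$. The error factor
polynomial is $\Lambda_f=m/\gcd(E,m)$, and we write $\tau$ for its
degree. For a Reed-Solomon code, $\Lambda_f$ is the error locator and
$\tau$ is the number of errors.

\begin{corollary}\label{cor:decode}
Let $|F|\geq4$ and $t=\lfloor(N-K)/2\rfloor\geq1$. Suppose that $Y$ is
stored in the box and that $\tau\leq t$. Then $C$ can be computed in
the box with expected cost $O(N)$ in $O(1)$ expected rounds, with a
transcript whose distribution depends only on $\tau$. For
$\kappa\geq\log_2(t|F|)$, the value of $\tau$ can be hidden too, with
expected cost $N\kappa^{O(1)}$, $\kappa^{O(1)}$ expected rounds, and
error $2^{-\kappa}$ as in Theorem~\ref{thm:hide}.
\end{corollary}

\begin{proof}
Take $b=Y$ and $d=N-t$, and write $E/m=Q/\Lambda_f$ in lowest terms.
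Since $\deg(C/m)\leq-2t-1$, we have $\deg(s-E/m)\leq-2t-1$.
Proposition~\ref{prop:interval} applies with $\alpha=\tau$ and
$\beta\geq2t-\tau$. Hence the solution $\Lambda$ is a scalar multiple
of $\Lambda_f$, and
\begin{equation}\label{eq:slackerrors}
\delta=t-\tau.
\end{equation}
Compute $\Lambda$ by Theorem~\ref{thm:linear}. As in \cite{YL13}, we
have $Y\Lambda\bmod m=C\Lambda$. One multiplication and one division
by a polynomial of known degree now give $C$, at cost $O(N)$ (see
Section~\ref{sec:prooflinear}). With Theorem~\ref{thm:hide}, the
degree $\alpha=\tau$ stays in the box, and we multiply both
$C\Lambda$ and $\Lambda$ by $x^{t-\tau}$ before dividing.
\end{proof}

Because the blinding is affine, it also works without interaction. In
the setting of \cite{FKN}, Alice holds $u\in F^n$ and Bob holds
$u'\in F^n$. They share randomness that is unknown to a referee, and
each sends the referee one message.

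\begin{theorem}[Private Distance Up to a Threshold]\label{thm:sketch}
Let $|F|\geq\max\{n,4\}$ and $t\geq1$, and let $\tau$ be the Hamming
distance of $u$ and $u'$. There is a protocol with messages of $10t+6$
symbols in which the referee finds $\min\{\tau,t\}$, except with
probability $(t+3)/(|F|-1)$. The pair of messages is within
statistical distance $t/(|F|-1)$ of a distribution that depends only
on $\min\{\tau,t\}$.
\end{theorem}

\begin{proof}
Fix distinct $\xi_1,\dots,\xi_n\in F$, and let $c_1,\dots,c_n$ be
shared random nonzero elements. Put $e=u-u'$ and
\[
s_{j+1}=\sum_{i=1}^n c_ie_i\xi_i^{\,j},\qquad 0\leq j<2t,
\]
so that $s$ is the truncation of $\sum_ic_ie_i/(x-\xi_i)$. By
Theorem~\ref{thm:blind}(e), the triple for $(s,t)$ is the sum of a
vector known to Alice and a vector known to Bob. They send these
vectors, one adding and the other subtracting a shared random pad. The
messages are then uniform subject to their sum. If the triple is
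regular, the referee outputs $\deg y=t-\delta$.

If $\tau\leq t$, then $\delta=t-\tau$ as in (\ref{eq:slackerrors}).
Now let $\tau>t$. If $\delta>0$, then $\deg\Lambda<t$, and the
coefficients of $\Lambda$ lie in the kernel of the Hankel matrix
$(s_{i+j+1})_{0\leq i,j<t}$. By the Cauchy-Binet formula, the
determinant of this matrix is
\[
\sum_{|S|=t}\ \prod_{i\in S}c_ie_i
\prod_{i,j\in S,\;i<j}(\xi_i-\xi_j)^2 .
\]
This is a nonzero polynomial of degree $t$ in the $c_i$. By the
Schwartz-Zippel lemma, $\delta=0$ except with probability $t/(|F|-1)$.
Both claims now follow from Theorem~\ref{thm:blind}(a)--(c).
\end{proof}

Such a test is the expensive step of threshold private set
intersection, where Hankel matrices were introduced in \cite{GS19}.
The tests in \cite{GS19} (from additively homomorphic encryption) and
in \cite{CFR} have communication quadratic in $t$. Those in
\cite{BMRR,GS23} are quasilinear, but interactive and computationally
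secure.

\section{Key Elements of the Proof}
\label{sec:key}

A square matrix of Laurent series is \emph{biproper} if its entries
have degree at most $0$ and its matrix of constant terms is
invertible. Such matrices form a group, and multiplying a vector by
one of them does not change its degree.

We use the existence of row-reduced bases \cite[Sec.~6.3]{Kailath}.
For every nonsingular $r\times r$ matrix $B$ over $F[x,x^{-1}]$, there
are a polynomial matrix $G$ with $\det G=1$, integers
$\rho_1\leq\dots\leq\rho_r$, and a biproper matrix $R$ such that
\begin{equation}\label{eq:reduced}
GB=\diag(x^{\rho_1},\dots,x^{\rho_r})\,R.
\end{equation}
It follows that $\sum_j\rho_j=\deg\det B$ and that
\begin{equation}\label{eq:predict}
\deg(uGB)=\max_j\,(\deg u_j+\rho_j)
\end{equation}
for every row vector $u$. The transposed statements hold for columns.

For an instance $(s,k)$, we apply this to
\begin{equation}\label{eq:B}
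B=\begin{pmatrix}1&x^{2k+1}s\\0&-x^{2k+1}\end{pmatrix}.
\end{equation}
For a pair of polynomials, we write
\begin{align}
\|(\Lambda,Q)\|&=\deg\big((\Lambda,Q)B\big)\nonumber\\
&=\max\{\deg\Lambda,\ 2k+1+\deg(\Lambda s-Q)\}.\label{eq:norm}
\end{align}

\begin{lemma}\label{lem:lattice}
Let $(\Lambda,Q)$ be the first row of $G$. Every pair of norm at most
$k$ is a polynomial multiple of $(\Lambda,Q)$. The solutions of the
Partial-Inverse Problem are the nonzero scalar multiples of $\Lambda$,
and
\begin{equation}\label{eq:rho}
\rho_1=k-\delta,\qquad\rho_2=k+1+\delta.
\end{equation}
\end{lemma}

\begin{proof}
From $\rho_1+\rho_2=2k+1$ we get $\rho_1\leq k<\rho_2$, and the first
claim follows from (\ref{eq:predict}). We have $\Lambda\neq0$, because
a nonzero pair $(0,Q')$ has norm at least $2k+1$.

Let $\deg\Lambda'\leq k$. Then $\Lambda'$ satisfies (\ref{eq:problem})
if and only if $\deg(\Lambda'b/m-Q')\leq-k-1$ for some polynomial
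$Q'$. Since
\begin{equation}\label{eq:trunc}
\deg\big(\Lambda'(b/m-s)\big)\leq\deg\Lambda'-2k-1\leq-k-1,
\end{equation}
this is equivalent to $\|(\Lambda',Q')\|\leq k$. So $\Lambda$
satisfies (\ref{eq:problem}) and divides every such $\Lambda'$, which
is the second claim.

Finally, $\Lambda b/m-Q=r/m$. By (\ref{eq:trunc}), replacing $s$ with
$b/m$ does not change the maximum in (\ref{eq:norm}). Thus
$\rho_1=\max\{\deg\Lambda,\,2k+1+\deg r-\deg m\}$, which equals
$k-\delta$ by (\ref{eq:slack}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
The norm of $(\Lambda,Q)$ is $\max\{\alpha,2k-\beta\}$, and this is at
most $k$ exactly when $\alpha\leq k\leq\beta$. A coprime pair of norm
at most $k$ is a scalar multiple of the first row of $G$, so its norm
is $k-\delta$. Conversely, that row is coprime and has norm at most
$k$, and $\beta\geq0$ forces $Q=\pp{\Lambda s}$.
\end{proof}

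The next lemma is the reason why blinding works. We can sample random
pairs of bounded norm without knowing $G$, and their coordinates with
respect to $G$ do not depend on the instance, apart from its slack.
Let $\calU_\delta$ be the finite set of polynomial $2\times2$ matrices
$U$ for which
\begin{equation}
U\diag\big(x^{-(t+1+\delta)},\,x^{-(t-\delta)}\big)\ \text{is biproper.}
\end{equation}
In other words, the columns of $U$ have degrees $t+1+\delta$ and
$t-\delta$, and their leading coefficient vectors are independent.

\begin{lemma}[Masking Lemma]\label{lem:mask}
Let $X$ be the matrix with rows $(\Lambda_i,Q_i)$ from the Blinding
Algorithm. Then $U=XG^{-1}$ is uniform on $\calU_\delta$.
\end{lemma}

\begin{proof}
Put $D=t+k+1$. The $i$-th row of $x^{-D}XB$ is
\[
\big(x^{-D}\Lambda_i,\ x^{-(t-k)}(\Lambda_is-Q_i)\big),
\]
and $\pp{\Lambda_is-Q_i}=h_i$. Since $t-k\geq0$, Steps 1--3 are a
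bijection from the choices of $H,\Lambda_i,h_i$ onto the polynomial
matrices $X$ for which $x^{-D}XB$ is biproper. By (\ref{eq:reduced}),
\[
x^{-D}XB=U\diag(x^{\rho_1-D},x^{\rho_2-D})\,R .
\]
By (\ref{eq:rho}), this is biproper if and only if $U\in\calU_\delta$.
\end{proof}

The remaining two lemmas are needed for hiding the slack.

\begin{lemma}\label{lem:dominate}
For every interval $I$ and every $v$, we have $p\,\nu_I(v)\leq\pi(v)/2$.
\end{lemma}

\begin{proof}
The slack at a level $k\in I$ is at most $k-\alpha<|I|$, and each
value is taken at most twice. So $\nu_I(v)=0$ for $v\geq|I|$, and
$\nu_I(v)\leq2/|I|\leq2/(v+1)$ otherwise. Now use (\ref{eq:pi}).
\end{proof}

\begin{lemma}[Reverse Rejection Sampling]\label{lem:reverse}
Let $0<p<1$, let $\pi,\nu_1,\dots,\nu_J$ be distributions on a finite
set with $p\nu_i\leq\pi$, and put $\pi_i=(\pi-p\nu_i)/(1-p)$. Mark
each of $L$ slots independently with probability $p$. If at least $J$
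slots are marked, let $\theta_1<\dots<\theta_J$ be the last $J$ of
them, and put $\theta_{J+1}=L+1$. Fill the slots independently: from
$\pi$ before $\theta_1$, from $\nu_i$ at $\theta_i$, and from $\pi_i$
strictly between $\theta_i$ and $\theta_{i+1}$.

This sequence can be coupled with $L$ independent samples from $\pi$
so that the two agree whenever at least $J$ slots are marked.
\end{lemma}

\begin{proof}
Start with $L$ independent samples from $\pi$ and read them from the
last to the first. Begin with $i=J$. Accept the current value $v$ with
probability $p\nu_i(v)/\pi(v)$, decrease $i$ after each acceptance,
and stop when $i=0$ or the slots run out.

Whatever was read before, the current slot is accepted with
probability $p$. An accepted value has distribution $\nu_i$, and a
rejected value has distribution $\pi_i$. Slots that are never read
remain independent with distribution $\pi$. So the accepted slots are
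distributed like the last $J$ marked slots, and given these slots, the
values are distributed as in the statement.
\end{proof}

The proof runs backwards, but the sequence itself can be produced
forwards, because $\pi_i$ is not needed until slot $\theta_i$ has been
processed.

\section{Proof of the Proposed Algorithms}
\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:blind}}

We regard $a$, $w$, $z$, and $y$ as column vectors. With $X=UG$ as in
Lemma~\ref{lem:mask}, Steps 4 and~5 read
\begin{equation}\label{eq:view}
\mu=\det U,\qquad a=U(Gw)+\mu z .
\end{equation}

\emph{Part (a).} Since $U\in\calU_\delta$, we have $\deg\mu=2t+1$.
Given $U$, the vector $w$ is therefore uniform modulo $\mu$, and so is
$w'=Gw\bmod\mu$. From $\deg X\leq2t+1$ we get $\deg(Xw)\leq4t+1$. The
quotient of $Xw$ by $\mu$ thus has degree at most $2t$, and adding $z$
makes it uniform. Hence
\begin{equation}\label{eq:sim}
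a=(Uw'\bmod\mu)+\mu z',
\end{equation}
where $U$, $w'$, and $z'$ are independent, $U$ is uniform on
$\calU_\delta$, and $w'$ and $z'$ are uniform of degree at most $2t$.
This description involves the instance only through $\delta$.

\emph{Part (b).} The triple is not regular if and only if some monic
irreducible $P$ divides both $\mu$ and $Uw'$. Put $|P|=|F|^{\deg P}$,
and let $u_1,u_2$ be the columns of $U$. Given their leading
coefficients, their other coefficients are independent and uniform. We
note three facts.
\begin{itemize}
\item $P$ divides $u_2$ with probability at most $|P|^{-2}$. Indeed,
$u_2$ is uniform modulo $P$ if $\deg P\leq t-\delta$, and otherwise it
is nonzero and of smaller degree than $P$.
\item If $\deg P\leq t+1$, then $u_1$ is uniform modulo $P$, given
$u_2$. For $P\nmid u_2$, it follows that $P\mid\mu$ with probability
$1/|P|$.
\item Given any $U$ with $P\mid\mu$ and $P\nmid u_2$, we have
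$P\mid Uw'$ with probability $1/|P|$.
\end{itemize}
So each $P$ of degree at most $t+1$ causes a failure with probability
at most $2|P|^{-2}$. At most one $P$ of degree $t+2$ or more divides
$\mu$, and it does not divide $u_2$. There are at most $|F|^j$ choices
of $P$ in degree $j$. The failure probability is therefore at most
\[
\sum_{j\geq1}\frac{2}{|F|^{j}}+\frac1{|F|^{t+2}}
\leq\frac2{|F|-1}+\frac1{|F|^3}\leq\frac3{|F|}.
\]

\emph{Parts (c) and (d).} For a regular triple, let $M$ be the module
of all $y$ that satisfy (\ref{eq:blinded}). It is the kernel of the
map $y\mapsto\det(a,y)\bmod\mu$, which is onto by regularity. So $M$
has codimension $\deg\mu$ in $F[x]^2$. By (\ref{eq:sim}),
\[
\det(a,Uc)\equiv\det U\cdot\det(w',c)\equiv0\pmod\mu
\]
for all $c\in F[x]^2$. Thus $M$ contains the column module of $U$,
which also has codimension $\deg\mu$. We conclude that
\begin{equation}\label{eq:M}
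M=U\,F[x]^2 .
\end{equation}
By the column version of (\ref{eq:predict}), the nonzero elements of
least degree in $M$ are $y=\gamma u_2$ with $\gamma\in F\setminus\{0\}$,
and their degree is $t-\delta$. The first row of $\adj U$ is then
$\gamma^{-1}(y_2,-y_1)$. The upper left entry of the identity
$(\adj U)X=\mu G$ gives
\begin{equation}\label{eq:unblind}
y_2\Lambda_1-y_1\Lambda_2=\gamma\mu\Lambda .
\end{equation}
So Step~7 returns the solution $\gamma\Lambda$.

Now fix any triple as in (d). Its module $M$ has a column-reduced
basis $\hat U\in\calU_\delta$, which we scale so that
$\det\hat U=\mu$. By (\ref{eq:M}), the matrices $U$ that can produce
this triple lie among the bases of $M$ in $\calU_\delta$ with
determinant $\mu$. By (\ref{eq:predict}), these are
\begin{equation}\label{eq:fiber}
U=\hat U\begin{pmatrix}c&0\\g&c^{-1}\end{pmatrix},\quad
c\in F\setminus\{0\},\ \ \deg g\leq2\delta+1.
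\end{equation}
For each of them, $w'\mapsto Uw'\bmod\mu$ maps a space of dimension
$4t+2$ onto $M/\mu F[x]^2$, which has dimension $2t+1$ and contains
the class of $a$. Exactly $|F|^{2t+1}$ pairs $(w',z')$ therefore give
$a$. These counts do not depend on the triple, which proves (d). They
also show that $c$ is uniform given the triple. Hence so is $\gamma$,
which completes (c).

\emph{Part (e).} The $Q_i$ are affine in $s$, and $\mu$ and the $a_i$
are affine in $Q_1,Q_2$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:linear}}
\label{sec:prooflinear}

Three standard subroutines are needed (cf.\ \cite{BB,MF}).

\emph{Products.} Two stored polynomials of degree $O(t)$ can be
multiplied in one round at cost $O(t)$. For large $F$, this is
evaluation and interpolation. It holds for every finite $F$ because
multiplication in an extension of degree $n$ has bilinear complexity
$O(n)$ \cite{CC,Ballet}.

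\emph{Quotients.} Let $f$ be a stored power series in $x^{-1}$, given
to precision $O(t)$, with nonzero constant term. Draw a random series
$u$ of the same precision and open $uf$, which is uniform whatever $f$
is. Repeat until $uf$ is a unit. Then $1/f=(uf)^{-1}u$ is linear in
$u$. We can thus divide by any stored polynomial of public degree. In
particular, we get $s$ from the top $O(t)$ coefficients of $b$ and
$m$.

\emph{The matrix $H$.} Draw a random matrix $H$ and a random element
$c$, open $c\det H$, and repeat until this value is nonzero. The final
$H$ is uniform among the invertible matrices and independent of the
opened values.

Steps 1--5 now take expected cost $O(t)$ and $O(1)$ expected rounds.
Step~6 opens $10t+6$ elements, and Step~7 is linear in
$\Lambda_1,\Lambda_2$ with public coefficients. By
Theorem~\ref{thm:blind}(b), at most four attempts are needed on
average. The claims on the transcript and on the output follow from
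Theorem~\ref{thm:blind}(a) and~(c).\hfill$\Box$

\smallskip
The same bounds hold if the level $k\leq t$ is secret and is stored as
a unit vector of length $t+1$. This vector is also the coefficient
list of $x^{k-t}$ and, read backwards, of $x^{-k}$. We draw
polynomials $\Lambda_i^0=H_{i1}x^{2t+1}+\cdots$ and
$h_i^0=H_{i2}x^t+\cdots$, and we compute
\begin{equation}\label{eq:secretk}
\Lambda_i=\pp{x^{k-t}\Lambda_i^0},\qquad h_i=\pp{x^{-k}h_i^0}.
\end{equation}
The transcript still depends only on the slack.

\subsection{Proof of Theorem~\ref{thm:hide}}

We compute $s$ as above and run the Slack-Hiding Algorithm. Assume at
first that all sampling is exact. Let $I_1,\dots,I_J$ be the intervals
met in $J$ real steps. We may think of these steps as drawn in
advance, independently of the marks.

\emph{Correctness.} The value $\ell$ is always the left end of an
interval. Once the interval containing $t$ has been met, every later
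real step meets it again. Let $n_i$ be $0$ if this has happened within
$i$ real steps, and let $n_i$ be the current value of $t-\ell+1$
otherwise. Then $n_{i+1}\leq t-k$, where $k$ is uniform on
$\{\ell,\dots,t\}$. So the expectation of $n_{i+1}$ is at most half
that of $n_i$, and
\begin{equation}\label{eq:miss}
\Pr[t\notin I_J]\leq(t+1)2^{-J}\leq2^{-\kappa-2}.
\end{equation}
The expected number of marks is at least $8J$. By the Chernoff bound,
\begin{equation}\label{eq:few}
\Pr[\text{fewer than $J$ marks}]\leq e^{-J}\leq2^{-\kappa-2}.
\end{equation}
Outside these two events, the output solves $(s,t)$ by
Proposition~\ref{prop:interval}. Its scalar factor is uniform and
independent of the transcript by Theorem~\ref{thm:blind}(c).

\emph{Privacy.} Condition on $I_1,\dots,I_J$. Each set
$\{\ell,\dots,t\}$ is a union of intervals, and the next value of
$\ell$ depends only on the interval that is met. The levels of the
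real steps are therefore independent and uniform on $I_1,\dots,I_J$,
and their slacks have the distributions $\nu_{I_1},\dots,\nu_{I_J}$.
The slack in a dummy slot equals its level. So the $L$ slacks are
generated exactly as in Lemma~\ref{lem:reverse}, which applies by
Lemma~\ref{lem:dominate}. Outside the event in (\ref{eq:few}), they
agree with $L$ independent samples from $\pi$, whatever the intervals
are. By Theorem~\ref{thm:blind}(a), the transcript can be simulated
from the slacks alone. With exact sampling, the statistical distance
in the theorem is thus at most $2^{-\kappa-1}$.

\emph{Implementation.} A stored random bit has expected cost
$O(\log|F|)$. Take the trace of a random element in characteristic
two, and the quadratic character of a random nonzero element
otherwise. Boolean gates on stored bits have constant cost.

The state consists of the marks, the polynomial $\Lambda$, and the
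integers $\ell,\alpha,\beta$ in binary, with flags for $\beta=\infty$
and for $\sigma=\pi$. We sample by rejection. For $\pi$, draw $j$
uniformly from $\{0,\dots,\lfloor\log_2(t+1)\rfloor\}$, draw $v+1$
uniformly from $\{2^j,\dots,2^{j+1}-1\}$, and accept with probability
$2^j/(v+1)$ if $v\leq t$. For $\pi_I$, draw $v$ from $\pi$ and reject
it with probability $(v+1)\nu_I(v)/4$, which is easily computed from
$\alpha$, $\beta$, and $t$. Each trial succeeds with probability
$\Omega(1)$. With $O(\kappa)$ trials and $O(\kappa)$ bits of
precision, all marks and levels are thus sampled by Boolean circuits
of size $\kappa^{O(1)}$, with total error at most $2^{-\kappa-1}$.

Real and dummy slots execute the same instructions. In each slot, we
multiply $s$ by the stored bit that says whether the slot is real,
convert the level to a unit vector, and solve using
(\ref{eq:secretk}). We then raise every coefficient of the result
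$\Lambda'$ and of $\Lambda's-\pp{\Lambda's}$ to the power $|F|-1$.
From these zero-one values, a circuit of size $O(t\kappa)$ and depth
$O(\kappa)$ computes $\alpha$ and $\beta$. The state is updated under
the control of the same stored bit.

A slot has expected cost $O(\kappa t)+\kappa^{O(1)}$ and takes
$\kappa^{O(1)}$ expected rounds. There are
$L=O(\kappa\eta)=O(\kappa^2)$ slots.\hfill$\Box$

\section{Conclusion}

When the slack may be revealed, a secure partial inverse costs, up to
a constant factor and in expectation, no more than a secure product of
two polynomials. Hiding the slack costs a factor polynomial in
$\kappa$, both in operations and in rounds, and gives statistical
rather than perfect privacy. We do not know whether the slack can be
hidden at nearly linear cost in a constant number of rounds.

\section*{Appendix: Extension to Polynomial\\ Lattices of Higher Rank}

Simultaneous partial inverses \cite{YL18} and Hermite-Pad\'e
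approximants can be read off from row-reduced bases of lattices of
higher rank. The computation of such a basis can be blinded too. Here
$F$ is any finite field.

Let $B$ be a nonsingular $r\times r$ polynomial matrix of degree at
most $D$, where $D\geq1$, and let $G$ and $\rho_1,\dots,\rho_r$ be as
in (\ref{eq:reduced}). Draw a polynomial matrix $T$ such that
$x^{-D}T$ is biproper. Draw polynomial $r\times(r+2)$ matrices $W$ and
$Z$ of degrees less than $rD$ and $2rD$, respectively. Compute
\begin{equation}
X=\pp{TB^{-1}},\quad\mu=\det X,\quad A=XW+\mu Z,
\end{equation}
and publish $(\mu,A)$. Let $M$ be the module spanned by the columns of
$A$ and of $\mu I$. We call $(\mu,A)$ \emph{regular} if $M$ has
codimension $\deg\mu$ in $F[x]^r$.

\begin{theorem}\label{thm:rank}
For fixed $F$, $r$, and $D$, the distribution of $(\mu,A)$ depends on
$B$ only through $\rho_1,\dots,\rho_r$. The pair is regular with
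probability at least $1-2/(|F|^2-1)$. If it is regular and $\hat U$ is
any column-reduced basis of $M$, then $\hat U^{-1}XB$ is a row-reduced
basis of the row module of $B$.
\end{theorem}

\begin{proof}
Consider the $F$-linear map $v\mapsto\pp{vB^{-1}}B$ on polynomial row
vectors of degree at most $D$. It changes $v$ by a vector of degree
less than $D$, and it fixes the vectors in the row module of $B$. It
is thus a projection onto the vectors of degree at most $D$ in that
module, and it preserves the coefficient of $x^D$. Hence $X$ is
uniform among the polynomial matrices for which $x^{-D}XB$ is
biproper. As in Lemma~\ref{lem:mask}, $U=XG^{-1}$ is uniform among the
polynomial matrices for which $U\diag(x^{\rho_j-D})$ is biproper.

We have $\mu=\det U$, $\deg\mu\leq rD$, and $\deg X\leq rD$. So
$W'=GW\bmod\mu$ is uniform given $U$, and $Z$ makes the quotient of
$A$ by $\mu$ uniform. Since $A\equiv UW'\pmod\mu$, the first claim
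follows.

The module $M$ is $U$ times the span of the columns of $W'$ and
$\adj U$. This span contains $\mu F[x]^r$, and it is all of $F[x]^r$
if $W'$ has rank $r$ modulo every irreducible $P\mid\mu$. A union
bound over the possible left kernel vectors shows that the rank is
smaller with probability at most $2|P|^{r-1}|P|^{-(r+2)}=2|P|^{-3}$.
Summing over all $P$ gives at most $2/(|F|^2-1)$.

A regular pair has $M=UF[x]^r$, so $\hat U^{-1}X=\hat U^{-1}UG$ is
unimodular. Write $\hat U=\hat R\diag(x^{f_j})$ with $\hat R$
biproper. Then
\[
\hat U^{-1}XB=\diag(x^{D-f_j})\,\hat R^{-1}\,(x^{-D}XB),
\]
which has the form (\ref{eq:reduced}).
\end{proof}

For fixed $r$ and public $\deg\det B$, the subroutines of
Section~\ref{sec:prooflinear} thus reduce a stored matrix $B$ with
expected cost $O(D)$ in $O(1)$ expected rounds, revealing only
$\rho_1,\dots,\rho_r$.

\begin{thebibliography}{99}

\bibitem{YL13}
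J.-H.~Yu and H.-A.~Loeliger, ``Reverse Berlekamp-Massey decoding,''
\emph{IEEE Int.\ Symp.\ on Information Theory}, 2013.

\bibitem{YL16}
J.-H.~Yu and H.-A.~Loeliger, ``Partial inverses mod $m(x)$ and reverse
Berlekamp-Massey decoding,'' \emph{IEEE Trans.\ Information Theory},
vol.~62, 2016.

\bibitem{BB}
J.~Bar-Ilan and D.~Beaver, ``Non-cryptographic fault-tolerant
computing in constant number of rounds of interaction,''
\emph{PODC}, 1989.

\bibitem{Massey}
J.~L.~Massey, ``Shift-register synthesis and BCH decoding,''
\emph{IEEE Trans.\ Information Theory}, vol.~15, 1969.

\bibitem{BGY}
R.~P.~Brent, F.~G.~Gustavson, and D.~Y.~Y.~Yun, ``Fast solution of
Toeplitz systems of equations and computation of Pad\'e
approximants,'' \emph{J.~Algorithms}, vol.~1, 1980.

\bibitem{Pan}
V.~Y.~Pan, ``Parametrization of Newton's iteration for computations
with structured matrices and applications,'' \emph{Computers Math.\
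Appl.}, vol.~24, 1992.

\bibitem{CD}
R.~Cramer and I.~Damg{\aa}rd, ``Secure distributed linear algebra in a
constant number of rounds,'' \emph{CRYPTO}, 2001.

\bibitem{MF}
P.~Mohassel and M.~Franklin, ``Efficient polynomial operations in the
shared-coefficients setting,'' \emph{PKC}, 2006.

\bibitem{MW}
P.~Mohassel and E.~Weinreb, ``Efficient secure linear algebra in the
presence of covert or computationally unbounded adversaries,''
\emph{CRYPTO}, 2008.

\bibitem{GLOV}
P.~Giorgi, F.~Laguillaumie, L.~Ottow, and D.~Vergnaud,
``Constant-round secure distributed decoding and HQC threshold
decryption,'' Cryptology ePrint Archive, Paper 2026/946.

\bibitem{KMWF}
E.~Kiltz, P.~Mohassel, E.~Weinreb, and M.~Franklin, ``Secure linear
algebra using linearly recurrent sequences,'' \emph{TCC}, 2007.

\bibitem{CGH}
D.~Catalano, R.~Gennaro, and S.~Halevi, ``Computing inverses over a
shared secret modulus,'' \emph{EUROCRYPT}, 2000.

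\bibitem{KS}
L.~Kissner and D.~Song, ``Privacy-preserving set operations,''
\emph{CRYPTO}, 2005.

\bibitem{HR}
I.~Haviv and O.~Regev, ``On the lattice isomorphism problem,''
\emph{SODA}, 2014.

\bibitem{DvW}
L.~Ducas and W.~van Woerden, ``On the lattice isomorphism problem,
quadratic forms, remarkable lattices, and cryptography,''
\emph{EUROCRYPT}, 2022.

\bibitem{GK}
S.~D.~Gordon and J.~Katz, ``Partial fairness in secure two-party
computation,'' \emph{EUROCRYPT}, 2010.

\bibitem{YL18}
J.-H.~Yu and H.-A.~Loeliger, ``Simultaneous partial inverses and
decoding interleaved Reed-Solomon codes,'' \emph{IEEE Trans.\
Information Theory}, vol.~64, 2018.

\bibitem{NST}
V.~Neiger, M.~Safey El Din, and K.~Tran, ``Refined complexity bounds
for rational reconstruction and XGCD through Pad\'e approximants and
Cauchy interpolants,'' arXiv:2609.21051.

\bibitem{DN}
I.~Damg{\aa}rd and J.~B.~Nielsen, ``Universally composable efficient
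multiparty computation from threshold homomorphic encryption,''
\emph{CRYPTO}, 2003.

\bibitem{BGW}
M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems
for non-cryptographic fault-tolerant distributed computation,''
\emph{STOC}, 1988.

\bibitem{IK}
Y.~Ishai and E.~Kushilevitz, ``Randomizing polynomials: a new
representation with applications to round-efficient secure
computation,'' \emph{FOCS}, 2000.

\bibitem{FKN}
U.~Feige, J.~Kilian, and M.~Naor, ``A minimal model for secure
computation,'' \emph{STOC}, 1994.

\bibitem{GS19}
S.~Ghosh and M.~Simkin, ``The communication complexity of threshold
private set intersection,'' \emph{CRYPTO}, 2019.

\bibitem{CFR}
A.~Chakraborti, G.~Fanti, and M.~K.~Reiter, ``Distance-aware private
set intersection,'' \emph{USENIX Security}, 2023.

\bibitem{BMRR}
S.~Badrinarayanan, P.~Miao, S.~Raghuraman, and P.~Rindal,
``Multi-party threshold private set intersection with sublinear
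communication,'' \emph{PKC}, 2021.

\bibitem{GS23}
S.~Ghosh and M.~Simkin, ``Threshold private set intersection with
better communication complexity,'' \emph{PKC}, 2023.

\bibitem{Kailath}
T.~Kailath, \emph{Linear Systems.} Prentice-Hall, 1980.

\bibitem{CC}
D.~V.~Chudnovsky and G.~V.~Chudnovsky, ``Algebraic complexities and
algebraic curves over finite fields,'' \emph{J.~Complexity}, vol.~4,
1988.

\bibitem{Ballet}
S.~Ballet, J.~Pieltant, M.~Rambaud, H.~Randriambololona, R.~Rolland,
and J.~Chaumine, ``On the tensor rank of multiplication in finite
extensions of finite fields and related issues in algebraic
geometry,'' \emph{Russian Math.\ Surveys}, vol.~76, 2021.

\end{thebibliography}
\end{document}
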